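# The Cutting Planes Rank of Mod-2 Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what determines the rank of an arbitrary unsatisfiable system of mod-2 equations, in its standard clausal encoding, under the procedures of Gomory and Chvátal (GC) and Lovász and Schrijver (LS₀, LS, LS₊). The answer is backtracking search. First, half-integral points witness all Lovász–Schrijver rank lower bounds for such systems, and the LS₊-rank is exactly the value of a combinatorial game. Second, the GC-rank and the LS₀-rank both lie between $(h-1)/2$ and $h-1$, where $h$ is the least Strahler number of a tree-like Resolution refutation. Third, such a system with $n$ variables and LS₊-rank $r$ has a tree-like Resolution refutation with at most $(n+1)^{3r+1}$ leaves, and an exponent linear in $r$ is necessary. Fourth, we determine all four ranks of the Tseitin formula of every connected graph within a factor of two. Finally, we show that parity is essential: there are constant-width CNFs on $N$ variables with constant LS₀-rank and polynomial-size tree-like GC refutations, whose GC-rank is $\Theta(\sqrt N)$.

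**Key words and phrases:** Cutting Planes, Proof Complexity, Rank, Tree-like Resolution

## 1 Introduction

A cutting planes procedure refutes a formula by tightening its linear relaxation, round after round, until no point remains. The number of rounds needed is the *rank*. The best-known procedures are Gomory–Chvátal rounding [5] and the matrix cuts of Lovász and Schrijver [16], the strongest of which uses semidefinite programming.

Many lower bounds on rank come from systems of mod-2 equations. Buresh-Oppenheim, Galesi, Hoory, Magen and Pitassi [4] showed that a sufficiently expanding system has linear rank in GC, LS₀, LS and LS₊. Their proof is a game on points with coordinates $0,\frac12,1$. It rests on *protection lemmas*, which give sufficient conditions for such a point to survive a round.

It is striking that one argument serves four procedures whose strengths differ greatly on other formulas. Expansion could be the reason, or the reason could lie in the equations themselves. This suggests a question: *what is the rank of an arbitrary system of mod-2 equations?* We show that on every unsatisfiable system the four procedures are closely tied to each other, and to plain backtracking search.

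### 1.1 Results and Context

In Results 1–4, $F$ is an unsatisfiable system of mod-2 equations in $n$ variables, written as clauses without auxiliary variables. Its ranks in GC, LS₀, LS and LS₊ are denoted $r_{GC}$, $r_0$, $r_{LS}$ and $r_+$.

**Result 1:** If a point survives $t$ rounds of LS₀, LS or LS₊ on $F$, then so does the point obtained by changing its fractional coordinates to $\frac12$. The rank $r_+$ equals the value of a game on half-integral points, and whether $r_+\le r$ can be decided in time $|F|\cdot n^{O(r+1)}$.

The difficulty of testing emptiness after $r$ rounds of LS₊ was pointed out in [4, Section 8]. Result 1 resolves it for mod-2 equations.

Let $S$ be the least number of leaves, and $h$ the least Strahler number, of a tree-like Resolution refutation of $F$. Up to an additive constant, $h$ is the tree-like Resolution space of $F$ [3, 9].

**Result 2:** $\quad r_+\le r_{LS}\le r_0\le r_{GC}\le h-1\le 2r_0.$

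So rounding never beats even the weakest matrix cut on these systems. By contrast, the pigeonhole principle has logarithmic GC-rank and linear LS-rank [4].

**Result 3:** $S\le(n+1)^{3r_++1}$. On the other hand, for every $r$ there are arbitrarily large systems with at most four variables per equation such that $r_{LS}\le 2r$, $\ h\ge \frac{r}{14}\log_2 n$ and $S\ge n^{r/14}$.

Since $2^h\le S$, the four ranks are always within a factor $O(\log n)$ of one another, and this factor is attained.

The closest earlier result is that of Grigoriev [13] and Schoenebeck [20], who tie the sum-of-squares degree of mod-2 equations to Resolution *width*. This bounds $r_+$ from below but does not determine it. Indeed, the systems of Result 3 have refutations of width four, and they can have $r_+=n^{\Omega(1)}$. Other rank lower bounds assume expansion [1, 4, 10], or first compose the formula with a gadget [2, 10, 12]. Results 2 and 3 apply to every system as given and bound its rank from both sides. They have no analogue for proof size, since Tseitin formulas have quasipolynomial-size GC refutations [7].

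**Result 4:** For every connected graph $G$, all four ranks of its Tseitin formula lie between $\delta(G)$ and $2\delta(G)$, where $\delta$ is the edge-deletion parameter of Definition 6.1.

On general CNFs the inequality $r_{GC}\le 2r_0$ fails badly.

**Result 5:** There are unsatisfiable constant-width CNFs with $N$ variables and $O(N)$ clauses that have constant LS₀-rank, tree-like GC refutations of polynomial size, and GC-rank $\Theta(\sqrt N)$.

Gaps in this direction were known for polytopes that contain integer points [19], and between the sizes of LS and GC refutations [17]. We know of no earlier one between the LS₀-rank and the GC-rank of a CNF. The protection lemmas of [4] cannot give one, because each of them also protects against LS₀. It was asked in [4] whether large GC-rank forces large tree-like GC-size. Result 5 shows that rank $\sqrt N$ does not. It does not address linear rank.

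Section 2 fixes notation. Section 3 proves converses to the protection lemmas. Sections 4 and 5 relate rank to search trees, and Section 6 treats Tseitin formulas. Sections 7 and 8 give the two separations.

## 2 Definitions and Background

Every equation is assumed to contain at least one variable.

**Resolution:** A *search tree* for $F$ is a decision tree in which the partial assignment at each leaf falsifies an equation. Search trees are equivalent to tree-like Resolution refutations. The *Strahler number* of a leaf is $0$. That of a node whose children have numbers $a,b$ is $\max(a,b)$ if $a\ne b$, and $a+1$ if $a=b$. We write $h(\rho)$ for the least Strahler number of a search tree starting from the partial assignment $\rho$. A tree of Strahler number $h$ has at least $2^h$ leaves.

In the game of Pudlák and Impagliazzo [18], a Searcher queries variables. The Delayer either answers, or lets the Searcher choose the value and scores a point.

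**Fact 2.1** ([9, 18]). *If the Delayer can always score $p$ points by the time an equation is falsified, then $h\ge p$.*

**Cutting planes:** A clause becomes the inequality stating that its literals sum to at least $1$. An equation on $k$ variables becomes $2^{k-1}$ clauses. These inequalities define a polytope $P=P^{(0)}$ in the unit cube. We write $P^{(t)}$ for the compact convex set left after $t$ rounds of the procedure under discussion. The rank is the least $t$ with $P^{(t)}=\emptyset$.

A round of GC adds $\langle a,x\rangle\ge\lceil b\rceil$ for every valid inequality $\langle a,x\rangle\ge b$ with $a$ integral. For matrix cuts we use the coordinates $z_i=1-2x_i$, in which an equation prescribes a product of $\pm1$ variables. The usual definition [16] then reads as follows.

**Definition 2.2.** A *protection matrix* for $z$ over $P^{(t)}$ is a matrix $Y$, with rows and columns indexed by $0,\dots,n$, such that:

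1. the diagonal entries are $1$, and $Y_{0i}=Y_{i0}=z_i$ for $i\ge1$;
2. for $i\ge1$, the columns satisfy $Y_0\pm Y_i\in\{\lambda(1,y):\lambda\ge0,\ y\in P^{(t)}\}$.

For LS₀, the set $P^{(t+1)}$ consists of the points that have a protection matrix. For LS the matrix must be symmetric. For LS₊ it must also be positive semidefinite.

Write $Y_0\pm Y_i=(1\pm z_i)(1,y^\pm)$ with $y^\pm\in P^{(t)}$, ignoring a term of weight zero. Then $y_i^\pm=\pm1$, and

$$z_j=\tfrac{1+z_i}2\,y_j^++\tfrac{1-z_i}2\,y_j^-,\qquad Y_{ji}=\tfrac{1+z_i}2\,y_j^+-\tfrac{1-z_i}2\,y_j^-. \tag{2.1}$$

In particular, all entries of $Y$ lie in $[-1,1]$. Also, $z$ survives a round of LS₀ exactly when, for each $i$, it is a convex combination of points of $P^{(t)}$ whose $i$th coordinate is $\pm1$.

**Partial assignments:** We identify a partial assignment with a vector $\rho\in\{-1,0,1\}^n$, where $0$ marks a *free* variable. In the $x$-coordinates these are the half-integral points. A literal is a vector $\ell=\pm e_i$. A point *extends* $\rho$ if it agrees with $\rho$ on the *domain* $\{i:\rho_i\ne0\}$. For a vector or matrix $z$, we obtain $[z]$ by keeping the entries $\pm1$ and replacing all others by $0$.

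**Fact 2.3** (Jeroslow [15]). *Within the cube, the clauses of a single equation define the convex hull of its solutions.*

Thus $\rho\in P$ exactly when $\rho$ falsifies no equation and leaves none with exactly one free variable.

## 3 Half-Integral Points Suffice

Unless a procedure is named, the statements of this section hold for each of LS₀, LS and LS₊.

### 3.1 Protection lemmas and their converses

The product of three solutions of an equation is a solution. Our starting point is that matrix cuts preserve this property. Let $\circ$ denote the entrywise product.

**Lemma 3.1 (Product Lemma).** *For every $t$, both $P^{(t)}$ and the set of protection matrices over $P^{(t)}$ of the required kind are closed under entrywise products of three elements.*

*Proof.* The product is trilinear, so Fact 2.3 gives the claim for $P^{(0)}$.

Suppose that $P^{(t)}$ is closed under these products. Then so is the cone over it. Let $Y=Y^1\circ Y^2\circ Y^3$, where $Y^j$ is a protection matrix for $z^j$. Condition 1 holds for $Y$ and $z^1\circ z^2\circ z^3$. Condition 2 follows from the identity, for $s=\pm1$,

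$$Y_0+sY_i=\frac14\sum_{s_1s_2s_3=s}(Y^1_0+s_1Y^1_i)\circ(Y^2_0+s_2Y^2_i)\circ(Y^3_0+s_3Y^3_i).$$

Entrywise products preserve symmetry and, by Schur's theorem, positive semidefiniteness. This proves the claim for matrices over $P^{(t)}$, and hence for $P^{(t+1)}$. ∎

A *block* for $\rho$ is a nonzero vector $u\in\{-1,0,1\}^n$ supported on free variables of $\rho$. It is *$t$-safe* if both $\rho+u$ and $\rho-u$ lie in $P^{(t)}$.

**Theorem 3.2.** *If $z\in P^{(t)}$, then $[z]\in P^{(t)}$. Moreover, let $\rho$ be a partial assignment with a free variable.*

1. *For LS₀, $\rho\in P^{(t+1)}$ if and only if the free variables are covered by supports of $t$-safe blocks.*
2. *For LS₊, $\rho\in P^{(t+1)}$ if and only if the free variables can be partitioned into supports of $t$-safe blocks.*

*Proof.* By Lemma 3.1, the odd entrywise powers of $z$ lie in $P^{(t)}$. They converge to $[z]$.

In the same way, if $Y$ is a protection matrix for $\rho$, then so is $[Y]$. For a free variable $i$, column $i$ of $[Y]$ has the form $(0,u)$, where $u_i=1$ and $\rho\pm u\in P^{(t)}$. Both points lie in the cube, so $u$ vanishes on the domain of $\rho$. Hence $u$ is a $t$-safe block containing $i$.

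For LS₊, the matrix $[Y]$ is the Gram matrix of unit vectors, any two of which are equal, opposite or orthogonal. The supports of these blocks are therefore equal or disjoint.

Conversely, sufficiency in (1) follows from the description of LS₀ after (2.1). For (2), take

$$Y=(1,\rho)(1,\rho)^T+\sum_u(0,u)(0,u)^T,$$

summing over the blocks of the partition. This matrix is positive semidefinite and has unit diagonal. For free $i$, the vectors $Y_0\pm Y_i$ are $(1,\rho\pm u)$ in some order. For fixed $i$ they are $0$ and $2(1,\rho)$, and $\rho\in P^{(t)}$ by convexity. ∎

The sufficiency in (2) is familiar. The case of singleton blocks is due to Goemans and Tunçel [11], and matrices built from classes of equivalent variables appear in [21]. It is the necessity that we will exploit.

Call $\rho$ *$t$-alive* if some point of $P^{(t)}$ extends it, and *$t$-dead* otherwise. Extensions of a dead assignment are dead.

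**Lemma 3.3.** *If $\rho$ is $t$-alive, then among the partial assignments in $P^{(t)}$ that extend $\rho$ there is a least one, $\mathrm{cl}_t(\rho)$, which all the others extend. If $\rho$ and $\rho'$ are $t$-alive and have the same domain, then so do $\mathrm{cl}_t(\rho)$ and $\mathrm{cl}_t(\rho')$.*

*Proof.* Such extensions exist by Theorem 3.2. If $\sigma$ and $\tau$ are two of them, then so is their common part $[(\sigma+\tau)/2]$. This gives the least one.

Now let $\sigma=\mathrm{cl}_t(\rho)$ and $\sigma'=\mathrm{cl}_t(\rho')$. The assignment $\sigma\circ\sigma'\circ\sigma'$ lies in $P^{(t)}$ and extends $\rho$, so it extends $\sigma$. Hence the domain of $\sigma$ is contained in that of $\sigma'$. The reverse inclusion is symmetric. ∎

### 3.2 A game

The Prover chooses a starting partial assignment $\rho$. As long as $\rho\in P$, she partitions the free variables into supports of blocks. The Adversary then picks one block $u$ and moves to $\rho+u$ or $\rho-u$. The *value* of the game is the largest number of moves that the Prover can force.

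**Corollary 3.4.** *For unsatisfiable $F$, the value of the game is $r_+$.*

*Proof.* By Theorem 3.2(2) and induction, $\rho\in P^{(t)}$ exactly when $\rho\in P$ and the Prover can keep the position in $P$ for $t$ moves. By the first part of that theorem, such a $\rho$ exists exactly when $P^{(t)}\neq\emptyset$. ∎

## 4 GC and LS₀ Ranks from Search Trees

**Theorem 4.1.** *Every unsatisfiable system of mod-2 equations satisfies $r_0\le r_{GC}\le h-1\le 2r_0$.*

The remaining inequalities of Result 2 hold by definition. We prove the three above in order.

**Lemma 4.2.** *A partial assignment that survives $t$ rounds of LS₀ also survives $t$ rounds of GC.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Let $\rho$ survive $t+1$ rounds of LS₀, and let $x\in\{0,\frac12,1\}^n$ be the corresponding point. By induction it survives $t$ rounds of GC. Suppose that $\langle a,y\rangle\ge b$ is valid after those rounds, with $a$ integral. We need $\langle a,x\rangle\ge\lceil b\rceil$. This is clear if $\langle a,x\rangle$ is an integer, so assume that $a$ has odd sum on the free variables.

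Consider the blocks that are $t$-safe for LS₀. Their supports cover the free variables by Theorem 3.2. The supports are also closed under nonempty intersection, because

$$(\rho\pm u)\circ(\rho+u')\circ(\rho+u')=\rho\pm u\circ u'\circ u'.$$

By inclusion–exclusion, $a$ has odd sum on the support of some $t$-safe block $u$. Then $a$ has even sum on the free variables of $\rho\pm u$, so $\langle a,\cdot\rangle$ is integral at the two corresponding points. Both survive $t$ rounds of GC by induction, so both values are at least $\lceil b\rceil$. Their average is $\langle a,x\rangle$. ∎

Together with Theorem 3.2, this gives $r_0\le r_{GC}$. The last step of the proof is the parity argument of [4, Lemma 3.1].

**Lemma 4.3.** *If $h(\rho)\le t+1$, then no point extending $\rho$ survives $t$ rounds of GC.*

*Proof.* Use induction on $t$, and then on the number of free variables. The claim is clear if $\rho$ falsifies an equation. Otherwise, the root of an optimal tree gives a literal $\ell$ with $h(\rho+\ell)\le t$ and $h(\rho-\ell)\le t+1$.

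Let $C$ be the clause negating $\rho+\ell$. Its inequality is valid after $t$ rounds. For $t=0$ this holds because $C$ contains a clause of $F$. For $t\ge1$, the sum of the literals of $C$ is positive on the compact set $P^{(t-1)}$ by induction, and rounding makes it at least $1$.

Hence every surviving point that extends $\rho$ also extends $\rho-\ell$. By the inner induction there is no such point. ∎

**Lemma 4.4.** *If $\rho$ is $t$-dead for LS₀, then $h(\rho)\le2t+1$.*

*Proof.* For $t=0$, unit propagation from $\rho$ must reach a falsified equation, so $h(\rho)\le1$.

Let $\rho$ be $(t+1)$-dead, and use a further induction on the number of free variables. If there are none, then $h(\rho)=0$. Otherwise, by Theorem 3.2, some free variable $i$ lies in no $t$-safe block. We find a literal $\ell$ with $h(\rho+\ell)\le2t+2$.

If one of $\rho\pm e_i$ is $t$-dead, take that literal. If not, the assignments $\sigma_\pm=\mathrm{cl}_t(\rho\pm e_i)$ have the same domain. They are not of the form $\rho\pm u$, so they fix some free variable of $\rho$ to the same value. Let $\ell$ give this variable the other value. Both of $\rho+\ell\pm e_i$ are $t$-dead, so $h(\rho+\ell)\le2t+2$.

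Finally, $h(\rho-\ell)\le2t+3$ by the inner induction. Querying the variable of $\ell$ gives $h(\rho)\le2t+3$. ∎

Applying Lemmas 4.3 and 4.4 to the empty assignment completes the proof of Theorem 4.1.

## 5 Simulating and Automatizing LS₊

Throughout this section the procedure is LS₊.

**Theorem 5.1.** *Every unsatisfiable system of mod-2 equations satisfies $S\le(n+1)^{3r_++1}$. Whether $r_+\le r$ can be decided deterministically in time $|F|\cdot n^{O(r+1)}$.*

Both claims come from one algorithm, which computes $\mathrm{cl}_{t+1}$ from $\mathrm{cl}_t$. Its rules resemble Stålmarck's dilemma rule [22].

The algorithm keeps a partial assignment $\rho$, initially its input, and blocks whose supports partition the free variables. Each block has a distinguished variable, its *seed*. At the start, and whenever $\rho$ changes, the blocks are reset to the vectors $e_i$. For a block $u$, write $\sigma_\pm=\mathrm{cl}_t(\rho\pm u)$ when these exist. The following rules are applied for as long as possible.

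- **(a)** Suppose $\rho+su$ is $t$-dead for a sign $s$. Let $\ell$ be the literal of $su$ at the seed, and replace $\rho$ by $\rho-\ell$.
- **(b)** Suppose $\sigma_+$ and $\sigma_-$ fix a free variable of $\rho$ to the same value. Let $\ell$ give it the other value, and replace $\rho$ by $\rho-\ell$.
- **(c)** Suppose $\sigma_+$ and $\sigma_-$ fix a variable $j$ of another block $u'$ to opposite values. Negate $u'$ if necessary, so that it agrees with $\sigma_+$ at $j$. Merge the two blocks into $u+u'$, keeping the seed of the one with larger support.

If the final $\rho$ is total and falsifies $F$, the algorithm reports that its input is dead. Otherwise it returns $\rho$.

**Lemma 5.2.** *The algorithm returns $\mathrm{cl}_{t+1}$ of its input if the input is $(t+1)$-alive, and reports it dead otherwise.*

*Proof.* When no rule applies, Lemma 3.3 gives $\sigma_\pm=\rho\pm u$ for every block. So a returned assignment is either a solution of $F$ or, by Theorem 3.2, a point of $P^{(t+1)}$. It remains to show that every partial assignment $\rho^*\in P^{(t+1)}$ extending the input also extends the final $\rho$.

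Take a partition of the free variables of $\rho^*$ into $t$-safe blocks $u^*$. Let $T$ be the set of all total assignments $\rho^*+\sum\pm u^*$. We claim that, at all times, every $\tau\in T$ extends $\rho+u$ or $\rho-u$ for each current block $u$, and extends $\rho$.

This is true at the start. Suppose it is true now, and let $u$ be a current block. Its support lies within the domain of $\rho^*$ or within a single $u^*$, since otherwise flipping some $u^*$ would violate the claim. Let $\tau\in T$ extend $\rho+su$. Then $\tau$ extends one of the assignments $\rho^*$ or $\rho^*\pm u^*$ which itself extends $\rho+su$. That assignment lies in $P^{(t)}$. So $\rho+su$ is $t$-alive and $\tau$ extends $\sigma_s$. It follows that each of the three rules preserves the claim.

Since $\rho^*$ is the common part of the members of $T$, it extends the final $\rho$. ∎

**Lemma 5.3.** *From every $(t+1)$-dead assignment there is a decision tree with at most $n^3+1$ leaves, all of them $t$-dead.*

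*Proof.* Run the algorithm. We maintain the following for each block $u$ of support size $k$ and each sign $s$. Starting from $\rho$ with the seed set as in $su$, there is a tree that queries only variables of the block and has $\rho+su$ as a leaf. Its other leaves are $t$-dead, and there are at most $\binom k2$ of them.

This is trivial for $k=1$. When rule (c) merges $u$ and $u'$, the assignment $\rho+su-su'$ is $t$-dead for both signs, because it contradicts $\sigma_s$ at $j$. This property is symmetric in the two blocks. So assume that their sizes satisfy $k\ge k'$ and that $u$ supplies the seed.

Follow the tree of $u$ to the leaf $\rho+su$. There, query the seed of $u'$ and follow the tree of $u'$ on both branches. One leaf is $\rho+su+su'$. The others are $t$-dead, and their number is at most

$$\binom k2+2\binom{k'}2+1\le\binom k2+\binom{k'}2+kk'=\binom{k+k'}2 .$$

Now consider a step that changes $\rho$ to $\rho-\ell$. In rule (a), the tree of $u$ starts from $\rho+\ell$ and has only $t$-dead leaves. In rule (b), start from $\rho+\ell$, query the seed of $u$, and follow both trees. The leaves $\rho+\ell\pm u$ contradict $\sigma_\pm$, so again all leaves are $t$-dead. In both cases there are at most $n^2$ leaves.

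The assignment changes at most $n$ times and ends by falsifying $F$. Querying the variables of the literals $\ell$ in order, and attaching these trees, gives the required tree. ∎

*Proof of Theorem 5.1.* Apply Lemma 5.3 recursively, $r_+$ times, starting from the empty assignment. Finish each $0$-dead leaf by unit propagation, which needs at most $n+1$ leaves. This gives $S\le(n+1)(n^3+1)^{r_+}\le(n+1)^{3r_++1}$.

The algorithm applies $O(n^2)$ rules, and finding a rule takes at most $2n$ calls to $\mathrm{cl}_t$. Since $\mathrm{cl}_0$ is unit propagation, the time bound follows from Lemma 5.2. ∎

## 6 Tseitin Formulas on Arbitrary Graphs

A Tseitin formula on a connected graph has a variable for each edge. Each vertex prescribes the parity of its edges, and the prescribed parities have odd sum. The *2-edge-connected components* of a graph are the components left after deleting all bridges.

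**Definition 6.1.** Let $\delta(G)=0$ if $G$ is a single vertex. If $G$ is 2-edge-connected and has an edge, let $\delta(G)=1+\min_e\delta(G-e)$. Otherwise, let $\delta(G)$ be the maximum of $\delta$ over the 2-edge-connected components.

**Theorem 6.2.** *For a Tseitin formula on a connected graph $G$ with at least two vertices, all four ranks lie between $\delta(G)$ and $2\delta(G)$.*

*Proof.* By Result 2 it suffices to show that $h\le2\delta(G)+1$ and $r_+\ge\delta(G)$.

For the first bound, we use induction on the number of edges, proving also that $h\le2\delta(G)$ when $G$ is 2-edge-connected. A single vertex of odd parity has $h=0$. If $G$ is 2-edge-connected and has an edge, query an optimal edge $e$. Both answers leave a Tseitin formula on $G-e$, so $h\le2\delta(G-e)+2=2\delta(G)$.

Otherwise, query a bridge that cuts off a single 2-edge-connected component. One answer leaves odd total parity on that component, which has Strahler number at most $2\delta(G)$. The other leaves odd total parity on the rest, which has Strahler number at most $2\delta(G)+1$. Hence $h\le 2\delta(G)+1$.

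For the second bound, let $K$ be a 2-edge-connected subgraph. A *$K$-assignment* fixes exactly the edges outside $K$ and satisfies the equations at all vertices outside $K$. One exists: take a forest joining the other vertices to $K$, and set its edges last, from the leaves inward. We claim that if $\delta(K)>t$, then every $K$-assignment $\rho$ survives $t$ rounds of LS₊. For $t=0$ this holds because every vertex of $K$ has at least two free edges.

Let $t\ge1$. Call two edges of $K$ equivalent if they lie on exactly the same cycles of $K$. The class $B$ of an edge $e$ consists of $e$ and the bridges of $K-e$. So the components of $K-B$ are 2-edge-connected, and one of them, $K'$, has $\delta(K')>t-1$.

Extend $\rho$ to a $K'$-assignment $\sigma$ by the forest argument, and let $u$ be the restriction of $\sigma$ to $B$. Flip $\sigma$ on a uniformly random even-degree subgraph of the other components of $K-B$. The result is again a $K'$-assignment. Its mean is $\rho+u$, since every edge of those components lies on a cycle within its component. By induction and convexity, $\rho+u\in P^{(t-1)}$.

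A cycle of $K$ through $e$ contains all of $B$. Flipping $\sigma$ on the edges of this cycle outside $K'$ gives a $K'$-assignment that equals $-u$ on $B$. So $\rho-u\in P^{(t-1)}$ as well. The classes are thus supports of $(t-1)$-safe blocks, and Theorem 3.2 proves the claim.

Taking for $K$ a 2-edge-connected component with $\delta(K)=\delta(G)$ finishes the proof. ∎

## 7 Separating LS from GC and LS₀ on Mod-2 Equations

**Theorem 7.1.** *For all integers $L\ge1$ and $1\le r\le2^L$, there is an unsatisfiable system on $n=2r\cdot2^{12L}$ variables, with at most four variables per equation, that has a Resolution refutation of width four, LS-rank at most $2r$, and $h\ge rL$.*

Here $n\le2^{14L}$, which gives the second half of Result 3. By Theorem 4.1, the GC-rank and LS₀-rank are $\Omega(r\log n)$. For $r=2^L$, Theorem 5.1 gives $r_+=\Theta(n^{1/13})$.

*Proof.* Let $q=2^{4L}$. A *gadget* is a complete binary tree with $q$ leaves, together with a *top* node that serves as the parent of the root. Each node $v$ carries a variable $x_v$. If $v$ has parent $p$, put $f(v)=x_v+x_p \pmod 2$. For a gadget $g$, let $f(g)$ be the value of $f$ at its root.

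There are $r$ layers of gadgets, each indexed by $\mathbb F_q^2$, and the leaves of a gadget are indexed by $\mathbb F_q$. Except in the last layer, leaf $c$ of gadget $(a,b)$ has as its *input* the gadget $(c,ac+b)$ of the next layer. Two gadgets share at most one input. The equations are:

- $f(v)=f(v')+f(v'')$ for a node $v$ with children $v',v''$;
- $f(v)=f(g)$ for a leaf $v$ with input $g$;
- $f(v)=0$ for a leaf $v$ in layer $r$;
- $f(g_0)=1$ for one gadget $g_0$ in layer $1$.

Working upward from layer $r$, we derive $f(v)=0$ at every node, which contradicts the last equation. Each step involves at most four variables, so this gives a Resolution refutation of width four.

*The LS upper bound.* Suppose that $z_v=z_p$ is valid on $P^{(t)}$ for every leaf $v$ of a gadget and its parent $p$. Let $Y$ be a symmetric protection matrix over $P^{(t)}$. Then $Y_{pv}=1$ for these pairs, by (2.1).

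Next let $v$ have children $v',v''$ and parent $p$, with $Y_{vv'}=Y_{vv''}=1$. By symmetry and (2.1), the points $y^\pm$ of column $v$ equal $\pm1$ at $v$, $v'$ and $v''$. The equation at $v$ forces $y_p^\pm=\pm1$, so $Y_{pv}=1$. Continuing upward, the root and the top have equal coordinates on $P^{(t+1)}$.

A point of $P^{(t+2)}$ is then a convex combination of points of $P^{(t+1)}$ where these two coordinates are both $1$ or both $-1$. At such points, every leaf that has this gadget as its input agrees with its parent. So each layer costs two rounds. For $g_0$ no such points exist, and hence $P^{(2r)}=\emptyset$.

*The Delayer's strategy.* The Delayer records intended values $\varphi(v)$ of $f(v)$ at some nodes, beginning with $\varphi(g_0)=1$. He scores on the first query to each gadget, which we then call *touched*. He needs only $rL$ points, so at most $rL<4^L$ gadgets are touched.

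Suppose $\varphi$ is defined at $v$ but nowhere below $v$ in its gadget. To *complete* $v$, he gives value $0$ to all undefined inputs of leaves below $v$. If these inputs then have the wrong sum, he *corrects* one of the new values to $1$, so that the sum is $\varphi(v)$. He then fills in $\varphi$ below $v$ according to the equations.

A correction is possible whenever $v$ lies outside layer $r$ and has at least $4^L$ leaves below it. Indeed, such an input is already defined only if it has been touched or is an input of another touched gadget. Each touched gadget accounts for at most one of them.

He plays $r$ phases of $L$ points each. During phase $t$ he keeps $\varphi(g)=1$ confined to layers $1,\dots,t$. So completing a node with $\varphi=0$ in layer $t$ or later needs no correction and makes $\varphi$ zero on the whole subtree. In a touched gadget, he keeps values for the top and for all nodes where $\varphi$ is defined. These values agree with the answers so far and satisfy $f=\varphi$. He responds to a query $x_w$ as follows.

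1. If he has a value for $x_w$, he answers with it.

2. If $w$ lies in an untouched gadget $g$, he scores, and sets $\varphi(g)=0$ if it is undefined. Unless $g$ is in layer $t$ with $\varphi(g)=1$, he completes the root. The chosen value of $x_w$ then determines all values in $g$. In the remaining case, the root becomes the *current node* of $g$. If $w$ is the root or the top, its value determines both. If not, he gives the top the value $0$ and proceeds as in rule 3, with the point already scored.

3. Otherwise $w$ lies strictly below a current node $v$, where $\varphi(v)=1$, and he scores. Let $v'$ be the child of $v$ toward $w$, and $v''$ the other child.
   - If the Searcher chooses $x_w=x_v$, he sets $\varphi(v')=0$ and $\varphi(v'')=1$, completes $v'$, and makes $v''$ current.
   - If not, he sets $\varphi(v')=1$ and $\varphi(v'')=0$, completes $v''$, and makes $v'$ current. Now $x_{v'}=x_w$. If $w\ne v'$, he applies the previous case at $v'$.

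A current node descends at most two levels per point. At the end of a phase it therefore has at least $4^L$ leaves below it. If $t<r$, he completes all current nodes in turn and begins the next phase. These completions put the value $1$ only on gadgets of layer $t+1$.

The values of $\varphi$ satisfy every equation in which they are all defined, so no equation is falsified. Fact 2.1 gives $h\ge rL$. ∎

## 8 Tree-like GC Proofs with Large Rank and Small Size

We now leave mod-2 equations and return to $0/1$ coordinates. A partial assignment is again viewed as a point, with $\frac12$ at its free variables.

**Theorem 8.1.** *For every sufficiently large $m$, there is an unsatisfiable CNF of constant width, with $\Theta(m^2)$ variables and clauses, that has constant LS₀-rank, a tree-like GC refutation with $O(m^3)$ lines and polynomially bounded coefficients, and GC-rank $\Theta(m)$.*

We need a protection lemma that holds for GC but not for LS₀. It treats cuts of large and small support separately, an idea found in [6, 23]. Against a cut of small support, the other variables may be set without regard to their averages. LS₀ does not allow this freedom.

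**Lemma 8.2 (GC Lemma).** *Let $P\subseteq[0,1]^N$ be a polytope and $K\ge2$ an integer. Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_R$ be nonempty families of partial assignments. Say that $x$ is near $\rho$ if it extends $\rho$ and is within $1/K$ of $\frac12$ at every free variable. Suppose that:*

1. *every point near a member of $\mathcal G_R$ lies in $P$;*
2. *for every $\rho\in\mathcal G_s$, every set $U$ of at most $R-s$ free variables, and every choice of requested values on $U$, there is a random extension of $\rho$ in $\mathcal G_{s+|U|}$ that fixes $U$ and grants each request with probability at least $\frac12+\frac1K$.*

*Then $P$ is nonempty after $\lfloor R/K\rfloor$ rounds of GC.*

*Proof.* Let $x$ be near $\rho\in\mathcal G_s$, and let $k$ of its free coordinates differ from $\frac12$. We show by induction on $t$ that $x\in P^{(t)}$ whenever $s+k+Kt\le R$. The case $t=0$ is (1).

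For $t\ge1$ we know that $x\in P^{(t-1)}$. Let $\langle a,y\rangle\ge b$ be valid on $P^{(t-1)}$, with $a$ integral.

Suppose first that $a$ is nonzero at $K$ coordinates where $x$ equals $\frac12$. Move each of them by $1/K$ in the direction that decreases $\langle a,\cdot\rangle$. The new point lies in $P^{(t-1)}$ by induction, so $\langle a,x\rangle\ge b+1\ge\lceil b\rceil$.

Otherwise, the set $U$ of free variables in the support of $a$ has size less than $k+K$. Request $0$ where $a$ is positive and $1$ where it is negative. The random extension $\sigma$ from (2) satisfies $\mathbb E\langle a,\sigma\rangle\le\langle a,x\rangle$. Each outcome lies in $P^{(t-1)}$ by induction and fixes the support of $a$. So $\langle a,\sigma\rangle$ is an integer that is at least $b$, and again $\langle a,x\rangle\ge\lceil b\rceil$. ∎

We use a standard property of random regular graphs. There is a constant $\gamma>0$ such that, for all large $k$, some $200$-regular bipartite graph on $k+k$ vertices has at most $2|W|$ edges inside every set $W$ of at most $\gamma k$ vertices. Two consequences will be used.

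*Ownership.* For such a set $W$, each edge touching $W$ can be given an *owner* among its endpoints in $W$, so that every vertex of $W$ owns all but at most two of its edges. This follows from Hall's theorem, by letting each vertex give up at most two internal edges.

*Closure.* The *closure* of a set $X$ is obtained by repeatedly adding any vertex with more than four neighbours in the set. If $|X|\le\gamma k/2$, the closure has at most $2|X|$ vertices. Otherwise, after $|X|$ additions, $2|X|$ vertices would span at least $5|X|$ edges.

*Proof of Theorem 8.1.* Take $m$ copies of this graph with $k=m$, called *groups*. Group $i$ has a *switch* variable $x_i$, and a variable $y$ on each of its $200m$ edges. Take one more such graph with $k=100m^2$, called the *hub*. Match its vertices $v$ with the $200m^2$ variables $y$, writing $y_v$. Each hub edge has a variable giving its direction. The constraints are:

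- if $x_i=b$, then at each vertex on side $b$ of group $i$, at least $150$ of the $200$ variables are $1$;
- if $y_v=1$, then at least $150$ of the $200$ hub edges at $v$ point to $v$.

Each constraint is written as one clause of width $52$ for every choice of $51$ of the $200$ edges.

*Upper bounds.* Each constraint implies the linear inequality stating that its count is at least $150$ times its condition. This inequality involves $201$ variables. So it has LS₀-rank at most $201$ [16] and a tree-like GC derivation of constant size [5].

Put $\mu=150m$, and let $\lambda$ be the sum of the variables $y$ in group $i$, minus $\mu$. Summing over each side of the group gives

$$\lambda+\mu x_i\ge0,\qquad \lambda+\mu(1-x_i)\ge0. \tag{8.1}$$

One more round of LS₀ yields $\lambda\ge0$, and hence $\sum_v y_v\ge150m^2$. The hub inequalities sum to $150\sum_v y_v\le20000m^2$, which is a contradiction.

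GC derives $\lambda\ge0$ in unit steps, as in the simulation of Hirsch and Kojevnikov [14]. Begin with $\lambda+\mu\ge0$. Given $\lambda+c\ge0$ with $c\ge1$, add $\mu-1$ times this inequality to the first inequality of (8.1). Dividing by $\mu$ and rounding gives $\lambda+x_i+c-1\ge0$. Add $\mu$ times this to the second inequality of (8.1). Dividing by $\mu+1$ and rounding gives $\lambda+c-1\ge0$.

Each intermediate line is used once, and (8.1) can be derived afresh in $O(m)$ lines. The resulting refutation is tree-like, with $O(m^3)$ lines and rank $O(m)$.

*The lower bound.* We apply Lemma 8.2 with $K=50$ and $R=\lfloor\gamma m/5\rfloor$. An assignment in $\mathcal G_s$ comes with a set $I$ of groups, and a set $X$ of at most $201ms$ hub vertices that includes all vertices matched to those groups. Let $W$ be the closure of $X$. The assignment must fix exactly the variables of the groups in $I$, including their switches, and the hub edges touching $W$. It must make a literal true in every clause belonging to a group in $I$ or a vertex in $W$.

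The empty assignment is in $\mathcal G_0$. For $s\le R$, we have $|X|\le 50\gamma m^2$ and $|W|\le100\gamma m^2$. Every clause not yet satisfied has at least $47$ free variables, so condition (1) holds.

For condition (2), let $U$ and its requests be given. Call a hub vertex *heavy* if more than four of its edges are in $U$. Heavy vertices lie outside $W$, so their variables $y_v$ are free. Let $V$ consist of the variables $y$ that are in $U$ or belong to heavy vertices. Add to $I$ every group that meets $V$ or has its switch in $U$. Both $|V|$ and the number of new groups are at most $|U|$.

Add to $X$ the hub vertices of the new groups, and one endpoint of each hub edge in $U$. This adds at most $201m|U|$ vertices. Let $W'$ be the new closure. We assign the new variables in three steps, choosing arbitrary requests for variables outside $U$.

1. Each new switch takes its requested value with probability $0.52$.

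2. In a new group, set all variables outside $V$ to $1$. Apply ownership to the endpoints of its edges in $V$, of which there are at most $2|U|\le\gamma m$. Each such vertex on the side selected by the switch *claims* a uniformly random set of $150$ edges that it owns, and these are set to $1$. All constraints of the group now hold.

   A variable of $V$ is claimed with probability at most $0.52\cdot150/198<0.4$. If its request is $0$, set it to $0$ when unclaimed. If its request is $1$, toss an extra coin when it is unclaimed, so that its total probability of being $1$ is $0.6$. In either case the request is granted with probability at least $0.6$, and the variable equals $1$ with probability at most $0.6$.

3. Apply ownership to $W'\setminus W$. Each of its vertices has at most four edges to $W$, so it owns at least $194$ free edges. A vertex that is not heavy claims all its owned free edges outside $U$, of which there are at least $190$. A heavy vertex with $y_v=1$ claims $150$ of its owned free edges, uniformly at random. Claimed edges point to their owners, and the other free edges touching $W'$ follow their requests. All constraints at $W'$ now hold. An edge of $U$ is claimed with probability at most $0.6\cdot150/194<0.48$.

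The resulting assignment lies in $\mathcal G_{s+|U|}$, and each request on $U$ is granted with probability at least $0.52$. Lemma 8.2 gives GC-rank $\Omega(m)$. ∎

## 9 Open Questions

Can $r_{GC}/r_0$ approach $2$ on mod-2 equations of growing rank? Can $r_{LS}/r_+$ be unbounded on such systems? Results 2–4 concern the number of rounds needed to reach the empty set. For a satisfiable system, what determines the number needed to reach the convex hull of the solutions? Finally, can a constant-width CNF of constant LS₀-rank have GC-rank linear in its size, or is the square root in Result 5 the right order?
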